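# Bregman Divergence: A Short Proof of Asymptotic Normality in Local Polynomial Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Jiang (2006) showed that a local polynomial estimator fitted under a Bregman divergence has a normal limit which is the same for every divergence. This paper gives a short, self-contained proof of their theorem under weaker conditions. The gradient of the criterion is evaluated only at nonrandom points, and the estimator is then identified by the fact that a nonnegative quadratic has zero gradient wherever it vanishes. No Hessian, uniform convergence of random functions, or preliminary consistency argument is needed.

**Key words and Phrases:** Asymptotic Normality; Convexity; Local Polynomial Regression; Loss Function; Variational Inequality.

**Short title:** Local Estimation under Bregman Divergence

## 1 Introduction

A regression function can be fitted locally under many losses. The quadratic loss is customary for continuous responses, whereas the deviance and the exponential loss are common for binary ones. All three are Bregman divergences. The central nonparametric result of Zhang and Jiang (2006, Theorem 7) is that, for a given link, the choice within this class has no effect on the limit law of the local polynomial estimator; see also Zhang, Jiang and Shang (2009). The closest earlier result is that of Fan, Heckman and Wand (1995) for quasi-likelihood.

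The proof of Zhang and Jiang expands the criterion to third order, treats the three terms separately, and appeals to the quadratic approximation lemma. That lemma has two ingredients of its own: pointwise convergence of random convex functions is uniform on compact sets, and uniform closeness to a quadratic forces closeness of the minimizers. See Pollard (1991) and Hjort and Pollard (1993), and Brunel (2025) for a recent treatment. Another route to such limit theorems, taken by Kuchibhotla (2018), uses a contraction mapping and requires control of the Hessian throughout a ball.

In this paper, we avoid uniform approximation of the criterion altogether. The gradient of a convex function at any one point confines the minimizer to a half-space. These constraints pass to the limit one at a time, and in the limit they leave a single point. Besides calculus, the argument uses only Chebyshev's inequality, dominated convergence and the elementary theory of convergence in law in $\mathbb R^k$.

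Section 2 describes the score and states the half-space lemma. Section 3 states the theorem and an extension to varying coefficients. Section 4 compares the argument with earlier ones. The conditions and complete proofs are in the Appendix.

## 2 Score Function under Bregman Divergence

### 2.1 Bregman divergence and its score

A concave function $q$ generates the Bregman divergence (BD; Bregman, 1967)
$$Q(\nu,\mu)=-q(\nu)+q(\mu)+(\nu-\mu)q'(\mu).$$
Let $F$ be a link function with inverse $G$. Since $\partial Q(\nu,\mu)/\partial\mu=(\nu-\mu)q''(\mu)$, we have, wherever the derivatives exist,
$$\frac{\partial}{\partial\theta}Q(y,G(\theta))=w(\theta)\{G(\theta)-y\},\qquad w(\theta)=-q''(G(\theta))G'(\theta). \tag{2.1}$$
Thus the loss enters the score only through the weight $w$. In a shrinking window this weight is nearly constant, and a positive constant factor does not move a minimizer. This explains why the limit is free of $Q$.

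### 2.2 Variational inequality for the minimizer

If $L$ is convex and differentiable at $b$, and $L(\hat b)\le L(b)$, then
$$(b-\hat b)^T\nabla L(b)\ \ge\ L(b)-L(\hat b)\ \ge\ 0. \tag{2.2}$$
Lemma 1 shows that this inequality, used at fixed points $b$ only, determines the asymptotic behavior of $\hat b$.

**Lemma 1** *Let $J$ be an invertible $k\times k$ matrix, and let $\hat b_n$ and $W_n$ be random vectors in $\mathbb R^k$ with $W_n=O_P(1)$. Suppose that for each fixed $b\in\mathbb R^k$ there are random vectors $\Psi_n(b)$, defined for all large $n$, such that*
$$\Psi_n(b)=Jb-W_n+o_P(1), \tag{2.3}$$
$$P\{(b-\hat b_n)^T\Psi_n(b)\ge0\}\to1. \tag{2.4}$$
*Then $\hat b_n=J^{-1}W_n+o_P(1)$.*

The lemma does not assume that $\hat b_n$ is bounded in probability. For $k=1$ it is essentially the sign argument of Huber (1964). For monotone scores in higher dimensions, conclusions of this kind are known through uniform linearization; see Brown (1985), Ritov (1987) and Niemiro (1992).

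Our proof instead borrows two devices from deterministic analysis. One is the method of Minty (1962) for passing to the limit in a variational inequality with the test point held fixed. The other is the compactification of $\mathbb R^k$ by directions (Rockafellar and Wets, 1998, Chapter 3). No result from these works is invoked.

## 3 Local Polynomial Estimation under Bregman Divergence

### 3.1 Univariate regression

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where the scalar $X$ has density $f$. Write
$$m(x)=E(Y|X=x),\qquad \sigma^2(x)=\operatorname{var}(Y|X=x),\qquad \eta(x)=F(m(x)).$$
Fix a point $x$ and a degree $p\ge0$. Put $\beta_j(x)=\eta^{(j)}(x)/j!$ and $\beta(x)=(\beta_0(x),\ldots,\beta_p(x))^T$. For a bandwidth $h$, set
$$T_i=(X_i-x)/h,\qquad z(t)=(1,t,\ldots,t^p)^T,\qquad H=\operatorname{diag}(1,h,\ldots,h^p).$$
The local minimum BD estimator with kernel $K$ minimizes over $\beta\in\mathbb R^{p+1}$ the criterion
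$$\ell_n(\beta)=\frac1{nh}\sum_{i=1}^nK(T_i)\,Q\{Y_i,G(z(T_i)^TH\beta)\}. \tag{3.1}$$
Define $v(x)=\sigma^2(x)\{F'(m(x))\}^2$ and
$$S=\int Kzz^T\,dt,\qquad S^*=\int K^2zz^T\,dt,\qquad c_p=\int t^{p+1}Kz\,dt .$$
The matrix $S$ is positive definite, because $K$ is a density and a nonzero polynomial has finitely many zeros. Finally, with $\varepsilon_i=Y_i-m(X_i)$, let
$$W_n=\frac{F'(m(x))}{f(x)\sqrt{nh}}\sum_{i=1}^nK(T_i)z(T_i)\varepsilon_i . \tag{3.2}$$

**Theorem 1** *Assume Condition A in the Appendix, and let $n\to\infty$ with $nh\to\infty$ and $nh^{2p+3}=O(1)$. Then (3.1) has a minimizer with probability tending to one. Every estimator $\hat\beta(x)$ that minimizes (3.1) with probability tending to one satisfies*
$$\sqrt{nh}\Big[H\{\hat\beta(x)-\beta(x)\}-S^{-1}c_p\frac{\eta^{(p+1)}(x)}{(p+1)!}h^{p+1}\Big]=S^{-1}W_n+o_P(1), \tag{3.3}$$
*and both sides converge in law to $N(0,\,S^{-1}S^*S^{-1}v(x)/f(x))$.*

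Theorem 1 contains Theorem 7 of Zhang and Jiang (2006), with the centering, including the factor $h^{p+1}$, that is obtained at the end of their proof. Condition A is weaker than their Condition E. It does not require $q'''$ or $F''$ to exist, $\eta^{(p+1)}$ to be continuous, the convexity to be strict, or $K$ to be symmetric. The degree $p$ may also be even.

Since $W_n$ does not involve $q$, (3.3) also shows that two estimators computed with the same data, link, kernel and bandwidth, but different losses, satisfy $\sqrt{nh}\,H\{\hat\beta^{[1]}(x)-\hat\beta^{[2]}(x)\}=o_P(1)$.

### 3.2 Varying-coefficient regression

The same argument applies to independent copies of $(U,\mathbf X,Y)$, where $U$ is a scalar with density $f_U$, $\mathbf X\in\mathbb R^d$, and
$$E(Y|U,\mathbf X)=G(\eta),\qquad \eta=\mathbf X^Ta(U).$$
At a point $u$, put $T_i=(U_i-u)/h$ and $\mathbf H=H\otimes I_d$, and replace $z(T_i)^TH\beta$ in (3.1) by $\{z(T_i)\otimes\mathbf X_i\}^T\mathbf H\beta$. The minimizer $\hat\beta(u)$ estimates the vector $\beta(u)$ that stacks $a^{(j)}(u)/j!$, $j=0,\ldots,p$. With $\varepsilon=Y-G(\eta)$, define
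$$\Gamma(u)=E\{w(\eta)G'(\eta)\mathbf X\mathbf X^T|U=u\},\qquad \Delta(u)=E\{w^2(\eta)\varepsilon^2\mathbf X\mathbf X^T|U=u\}.$$

**Theorem 2** *Assume Condition A′ in the Appendix and the bandwidth conditions of Theorem 1. Then*
$$\sqrt{nh}\Big[\mathbf H\{\hat\beta(u)-\beta(u)\}-(S^{-1}c_p)\otimes\frac{a^{(p+1)}(u)}{(p+1)!}h^{p+1}\Big] \tag{3.4}$$
*converges in law to $N\big(0,\ (S^{-1}S^*S^{-1})\otimes\{\Gamma(u)^{-1}\Delta(u)\Gamma(u)^{-1}\}/f_U(u)\big)$.*

This is the version of Theorem 8 of Zhang and Jiang (2006) for bounded covariates. Their conditions are stated pointwise in the value of $\mathbf X$. Condition A′ adds compactness and takes the moment bound given $U$ alone, so we do not claim that it is weaker.

## 4 Discussion

The most economical earlier route known to us is that of Hjort and Pollard (1993, Section 2). It already avoids a cubic remainder by computing a mean and a variance at each fixed parameter value, an idea that we retain. It then needs both the pointwise-to-uniform lemma and the nearness-of-minimizers lemma.

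The present proof is simpler in three respects. First, those two lemmas are replaced by Lemma 1, whose proof contains no supremum, covering or diagonal argument. Second, we work with the score (2.1), so one use of the mean value theorem replaces the second-order expansion of the criterion. Third, the bias is built into the parametrization, where it drops out by orthogonality.

The central limit step is classical and is included for completeness. In the form given, it uses only $\int K^2<\infty$, which the statement of the theorem already requires. Checking Lyapounov's condition would call for a higher power of $K$ to be integrable.

## References

Bregman, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.*, 7, 200–217.

Brown, B. M. (1985). Multiparameter linearization theorems. *J. Roy. Statist. Soc. B*, 47, 323–331.

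Brunel, V.-E. (2025). Asymptotics of constrained M-estimation under convexity. arXiv:2511.04612.

Fan, J., Heckman, N. E. and Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.*, 90, 141–150.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Report, available as arXiv:1107.3806.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, 35, 73–101.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 341–346.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.*, 20, 1514–1533.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 186–199.

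Ritov, Y. (1987). Tightness of monotone random fields. *J. Roy. Statist. Soc. B*, 49, 331–333.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

Zhang, C. M. and Jiang, Y. (2006). Bregman divergence: fusing regression and classification with parametric and nonparametric estimation. Preliminary report, University of Wisconsin–Madison.

Zhang, C. M., Jiang, Y. and Shang, Z. (2009). New aspects of Bregman divergence in regression and classification with parametric and nonparametric estimation. *Canad. J. Statist.*, 37, 119–139.

## Appendix: Proofs of Main Results

Throughout, $N=nh$. The bandwidth conditions give $N\to\infty$, $h\to0$ and $\sqrt N h^{p+1}=O(1)$.

**Condition A:**

A1. The link $F$ is a bijection onto $\mathbb R$. Near $m(x)$, $F$ is continuously differentiable with $F'>0$, and $q$ is twice continuously differentiable with $q''<0$.

A2. For each $y$ in the range of $Y$, the function $\theta\mapsto Q(y,G(\theta))$ is finite and convex on $\mathbb R$.

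A3. For some $\delta>0$, $E(|Y|^{2+\delta}|X=\cdot)$ is bounded near $x$.

A4. $K$ is a probability density that vanishes outside a bounded interval $\mathcal I$, and $\int K^2<\infty$.

A5. $f$ is continuous at $x$, and $f(x)>0$.

A6. $\sigma^2$ is continuous at $x$.

A7. $\eta$ is $p+1$ times differentiable at $x$.

Condition E of Zhang and Jiang implies Condition A. Their E1 and E7 give A1, since $q'''$ and $F''$ then exist near $m(x)$. Their E2 gives A2, E3–E6 give A3–A6, and E8 gives A7. The finiteness of $\int K^2$ is implicit in their statement, this integral being an entry of $S^*$.

**Condition A′:**

A1′. $\mathbf X$ takes values in a compact set $\Lambda$, and A1 holds with $G(\mathbf x^Ta(u))$ in place of $m(x)$ for every $\mathbf x\in\Lambda$. Conditions A2 and A4 hold.

A2′. For some $\delta>0$, $E(|Y|^{2+\delta}|U=\cdot)$ is bounded near $u$.

A3′. $f_U$, $\Gamma$ and $\Delta$ are continuous at $u$, $f_U(u)>0$, and $\Gamma(u)$ is positive definite.

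A4′. $a$ is $p+1$ times differentiable at $u$.

### Proof of Lemma 1

Put $s_n=1/(1+\|\hat b_n\|)$ and $e_n=s_n\hat b_n$, so that $s_n+\|e_n\|=1$. The sequence $(s_n,e_n,W_n)$ is tight. Hence every subsequence has a further subsequence along which it converges in law, to some $(s,e,W)$ with $s+\|e\|=1$. It suffices to prove the conclusion along such a subsequence.

For fixed $b$, (2.3) gives
$$s_n(b-\hat b_n)^T\Psi_n(b)=(s_nb-e_n)^T\Psi_n(b)\ \xrightarrow{\mathcal L}\ \phi(b):=(sb-e)^T(Jb-W).$$
By (2.4), $\phi(b)\ge0$ almost surely. Therefore, almost surely, $\phi$ is nonnegative at all rational points, and by continuity on all of $\mathbb R^k$.

The quadratic $\phi$ vanishes at $J^{-1}W$, so its gradient there, $J^T(sJ^{-1}W-e)$, is zero. Thus $e=sJ^{-1}W$, and $s+\|e\|=1$ rules out $s=0$. By the continuous mapping theorem,
$$\hat b_n-J^{-1}W_n=e_n/s_n-J^{-1}W_n\ \xrightarrow{\mathcal L}\ e/s-J^{-1}W=0. \qquad\blacksquare$$

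### Proof of Theorem 1

We begin with the usual central limit theorem for kernel sums, stated for vectors so that it also serves for Theorem 2.

**Lemma 2** *Assume A4 and A5. Let $(X_i,\xi_i)$ be independent copies of $(X,\xi)$, with $\xi\in\mathbb R^d$. Suppose that, near $x$, $E(\xi|X=\cdot)=0$ and $E(\|\xi\|^{2+\delta}|X=\cdot)$ is bounded for some $\delta>0$. Suppose also that $\Sigma(\cdot)=E(\xi\xi^T|X=\cdot)$ is continuous at $x$. Then $N^{-1/2}\sum_{i=1}^nK(T_i)z(T_i)\otimes\xi_i$ is asymptotically normal with mean zero and covariance $f(x)\,S^*\otimes\Sigma(x)$.*

*Proof:* We may take $\delta\le1$. Fix $\tau$, put $V_t=K(t)\tau^T\{z(t)\otimes\xi\}$, and let $E_t$ denote expectation given $X=x+ht$. Since $T_i$ has density $hf(x+ht)$, the characteristic function of the normalized sum at $\tau$ is $(1+I_n/n)^n$, where
$$I_n=\int_{\mathcal I} N\,E_t\big(e^{\mathrm iV_t/\sqrt N}-1\big)f(x+ht)\,dt .$$
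For large $n$, $E_tV_t=0$ on $\mathcal I$. The inequality $|e^{\mathrm iy}-1-\mathrm iy|\le y^2/2$ therefore bounds the integrand by a constant times $K^2(t)$. The inequality $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^{2+\delta}$ shows that, for each fixed $t$, the integrand tends to
$$-\tfrac12f(x)K^2(t)\,\tau^T\{z(t)z(t)^T\otimes\Sigma(x)\}\tau .$$
By dominated convergence, $I_n\to-\frac12f(x)\tau^T\{S^*\otimes\Sigma(x)\}\tau$. $\blacksquare$

We turn to the theorem. By A3 and A6, Lemma 2 applies to $\xi_i=\varepsilon_i$. Hence $W_n$ is asymptotically normal with mean zero and covariance $S^*v(x)/f(x)$, and the limit law will follow from (3.3).

By A1, $G'$ and $w$ are continuous and positive near $\eta(x)$. Multiplying $q$ by a positive constant leaves the estimator unchanged, so we may assume that
$$w(\eta(x))=F'(m(x))=1/G'(\eta(x)). \tag{A.1}$$

*Change of variable.* Replace $\beta$ by
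$$b=\sqrt N\big[H\{\beta-\beta(x)\}-S^{-1}c_p\beta_{p+1}(x)h^{p+1}\big].$$
The value $\hat b_n$ corresponding to $\hat\beta(x)$ is the left side of (3.3). Write $\theta_b(t)=z(t)^TH\beta$ and $L_n(b)=N\ell_n(\beta)/f(x)$.

Fix $b$. Below, $o(1)$ denotes a nonrandom quantity that tends to zero uniformly in $t\in\mathcal I$. Taylor's formula for $\eta$, with Peano's remainder, gives
$$\sqrt N\{\theta_b(t)-\eta(x+ht)\}=z(t)^Tb+\kappa_nr(t)+o(1), \tag{A.2}$$
where $\kappa_n=\sqrt Nh^{p+1}\beta_{p+1}(x)$ is bounded and $r(t)=z(t)^TS^{-1}c_p-t^{p+1}$ satisfies
$$\int Kzr\,dt=c_p-c_p=0. \tag{A.3}$$
In particular, $\theta_b(t)=\eta(x)+o(1)$. By A2 and (2.1), $L_n$ is convex and, for large $n$, differentiable at $b$ with gradient
$$\Psi_n(b)=\frac1{f(x)\sqrt N}\sum_{i=1}^nK(T_i)z(T_i)\,w(\theta_b(T_i))\{G(\theta_b(T_i))-Y_i\}.$$
Hence (2.4) follows from (2.2).

*The score at $b$.* Substituting $Y_i=G(\eta(X_i))+\varepsilon_i$ and using (A.1), we obtain
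$$\Psi_n(b)+W_n=\frac1{f(x)\sqrt N}\sum_{i=1}^nK(T_i)z(T_i)\Big\{\frac{g_n(T_i)}{\sqrt N}+d_n(T_i)\varepsilon_i\Big\}. \tag{A.4}$$
Here $d_n(t)=w(\eta(x))-w(\theta_b(t))=o(1)$ and, by the mean value theorem, (A.1) and (A.2),
$$g_n(t)=\sqrt N\,w(\theta_b(t))\{G(\theta_b(t))-G(\eta(x+ht))\}=z(t)^Tb+\kappa_nr(t)+o(1).$$
By A5 and (A.3), the mean of (A.4) is
$$\int_{\mathcal I} K(t)z(t)g_n(t)\frac{f(x+ht)}{f(x)}\,dt\ \to\ Sb .$$
The summands are independent, so the trace of its covariance matrix is at most
$$\int_{\mathcal I} K^2(t)\|z(t)\|^2\Big\{\frac{g_n^2(t)}N+d_n^2(t)\sigma^2(x+ht)\Big\}\frac{f(x+ht)}{f^2(x)}\,dt\ \to\ 0 .$$
Chebyshev's inequality gives (2.3) with $J=S$, and Lemma 1 yields (3.3).

*Existence.* Let $\tilde b_n$ be the lexicographically smallest minimizer of the continuous function $L_n$ on the ball $\|b\|\le n$. For each fixed $b$, we have $L_n(\tilde b_n)\le L_n(b)$ once $n\ge\|b\|$, so (2.4) holds for $\tilde b_n$ as well. Lemma 1 gives $\tilde b_n=O_P(1)$. With probability tending to one, $\tilde b_n$ is therefore interior to the ball, and by convexity it is a global minimizer. $\blacksquare$

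### Proof of Theorem 2

By A1′, $w$ and $G'$ are bounded and uniformly continuous on a neighborhood of the compact set $\{\mathbf x^Ta(u):\mathbf x\in\Lambda\}$. For $U_i$ near $u$, which are the only observations that enter the sums, put $\xi_i=w(\mathbf X_i^Ta(U_i))\varepsilon_i\mathbf X_i$. By Lemma 2,
$$W_n=\frac1{f_U(u)\sqrt N}\sum_{i=1}^nK(T_i)z(T_i)\otimes\xi_i$$
is asymptotically normal with mean zero and covariance $S^*\otimes\Delta(u)/f_U(u)$.

Define $b$ by (3.4) with $\beta$ in place of $\hat\beta(u)$, and let $L_n(b)=N\ell_n(\beta)/f_U(u)$. At $U=u+ht$ and $\mathbf X=\mathbf x$, write $Z=z(t)\otimes\mathbf x$, $\theta_b=Z^T\mathbf H\beta$ and $\eta=\mathbf x^Ta(u+ht)$. For fixed $b$, uniformly on $\mathcal I\times\Lambda$,
$$\sqrt N(\theta_b-\eta)=Z^Tb+r(t)\mathbf x^T\kappa_n+o(1),\qquad \kappa_n=\sqrt Nh^{p+1}\frac{a^{(p+1)}(u)}{(p+1)!}=O(1).$$
So $\Psi_n(b)=\nabla L_n(b)$ exists for large $n$ and satisfies (2.4). Identity (A.4) holds with $f_U(u)$ and $z(T_i)\otimes\mathbf X_i$ in place of $f(x)$ and $z(T_i)$, where now $d_n=w(\eta)-w(\theta_b)=o(1)$ and
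$$g_n=\sqrt N\,w(\theta_b)\{G(\theta_b)-G(\eta)\}=w(\eta)G'(\eta)\{Z^Tb+r(t)\mathbf x^T\kappa_n\}+o(1).$$
The covariance of $\Psi_n(b)+W_n$ tends to zero as before, because $Z$, $g_n$ and $E(\varepsilon^2|U=u+ht)$ are bounded. Its mean is
$$\int_{\mathcal I} K(t)\Big[\{z(t)z(t)^T\otimes\Gamma(u+ht)\}b+r(t)\,z(t)\otimes\{\Gamma(u+ht)\kappa_n\}\Big]\frac{f_U(u+ht)}{f_U(u)}\,dt+o(1),$$
which tends to $\{S\otimes\Gamma(u)\}b$ by A3′ and (A.3). Lemma 1 with $J=S\otimes\Gamma(u)$ shows that (3.4) equals $J^{-1}W_n+o_P(1)$, which has the stated limit. Existence of the minimizer follows as in Theorem 1. $\blacksquare$
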